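\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathrsfs,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathfrak{S}}
\newcommand{\Sub}{\mathscr{S}}
\newcommand{\ii}[2]{\llbracket #1,#2\rrbracket}

\begin{document}
\title{Hierarchical Signal Temporal Logic Control of Linear Systems
with a Second-Order Robustness Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider signal temporal logic (STL) control of linear continuous-time systems with inputs in a polytope. Formulas have affine predicates and bounded, commensurate time intervals, and may contain arbitrary nesting and negation. We translate this problem into a mixed-integer linear program (MILP) that chooses $N$ sampling intervals per period together with the inputs. For a fixed system and formula, its size is $O(N\log N)$. First, every feasible solution yields an input that attains the prescribed robustness margin in continuous time. Second, the best margin certified by the MILP is within $C/N^2$ of the best margin attainable by any measurable input, uniformly over a bounded set of initial states. Hence, $O(\varepsilon^{-1/2})$ sampling intervals suffice whenever the formula can be enforced with margin $\varepsilon$. Third, for schemes that certify predicates on whole sampling intervals, this order is optimal in the worst case, whereas a grid fixed before the initial state is known can require $\Omega(\varepsilon^{-1})$ intervals. Our bound on $C$ is very large, but it does not enter the MILP.
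\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{asks} that combine deadlines with logical choices are commonly written in signal temporal logic (STL) \cite{MN}. For a linear discrete-time system, an input that enforces such a task can be found by solving a mixed-integer linear program (MILP) \cite{Raman}. In continuous time, the behavior between the samples must be controlled as well.

Pirastehzad and Besselink \cite{PB} address this by a hierarchical scheme that consists of discretization, planning, and continuous-time execution. Their main result \cite[Theorem 5]{PB} states that feasibility of an MILP on a uniform grid is \emph{sufficient} for solvability of the continuous-time problem, provided that the system is a polynomial interpolator of a discrete-time model. It does not say whether a solvable problem leads to a feasible MILP, or how many sampling intervals this takes. In this paper, we modify the scheme to obtain such a converse for problems that are solvable with a positive margin, and we determine the worst-case order of the number of intervals.

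\subsection{Related Works}
Sampled and continuous-time satisfaction are classically related by tightening the predicates by the variation of the signal between samples \cite{FP}. With bounded velocities, this costs a margin proportional to the sampling time. The same tightening appears in the robust completeness theorem of \cite{Liu} for sample-and-hold control under linear temporal logic. This approach leads to $O(1/\varepsilon)$ intervals for a margin $\varepsilon$. Inter-sample guarantees for linear systems are also obtained from barrier functions in \cite{YBT}, where a nonuniform grid is refined heuristically.

Several methods optimize the time instants. The planner of \cite{Sun} uses timed waypoints. It is extended to B\'ezier splines in \cite{WD}, where free durations lead to bilinear constraints, while \cite{GCS} combines splines with timed automata and graphs of convex sets. These works prove soundness. The variable-interval MILP of \cite{Sato}, which builds on \cite{BL}, also has a completeness guarantee, for MILP-encodable models and relative to a \emph{prescribed} bound on the number of changes of truth values. To our knowledge, no bound better than $O(1/\varepsilon)$ on the number of intervals has been available for general linear systems and nested formulas.

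Second-order discretizations are known for reachable sets of linear differential inclusions without state constraints \cite{Veliov}. They do not apply here, since STL constrains the state at all times and in a nonconvex way. The difficulty is to bound the number of passages between convex regions.

\subsection{Contributions}
Throughout, the system is linear, the input set is a polytope, the predicates are affine, and all time bounds are multiples of a period $\tau$. This is the setting of \cite{PB}, except that we take the input set to be bounded.

First, we construct an MILP of size $O(N\log N)$, for a fixed system and formula, in which the lengths of $N$ sampling intervals per period are decision variables. It is sound for every linear system and for the full syntax. In particular, it needs no interpolation hypothesis, and it covers negated predicates, for which the constraints of \cite{PB} must be amended (Example~\ref{ExNeg}).

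Second, we prove that this MILP loses a margin of at most $C/N^2$ against all measurable inputs (Theorem~\ref{ThMain}). This is our main contribution. It requires neither controllability nor regularity of an optimal input, and $C$ is uniform over bounded sets of initial states. It lowers the number of intervals from $O(\varepsilon^{-1})$ to $O(\varepsilon^{-1/2})$.

Third, we prove worst-case lower bounds for schemes that certify predicates on whole intervals (Theorem~\ref{ThLower}). They can need $\Omega(\varepsilon^{-1/2})$ intervals whatever inputs they use, and $\Omega(\varepsilon^{-1})$ intervals if the grid does not depend on the initial state. Thus, no choice of polynomial degree makes the scheme of \cite{PB} second-order accurate.

The proof uses two tools from other areas. One is the stacking of unit time intervals from time-bounded verification \cite{ORW}. The other is the vector balancing theorem of B\'ar\'any and Grinberg \cite{BG}, whose role resembles that of sum-up rounding in mixed-integer optimal control \cite{SBD}. The new ingredient that connects them is Proposition~\ref{PropDom}: a path through finitely many polyhedra can be dominated, in any given direction, by a path with boundedly many segments.

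The improvement is asymptotic. Our bound on $C$ grows very rapidly with the formula, and we make no claim about solver running times.

The paper proceeds as follows. Section~\ref{SecProblem} states the problem. Sections~\ref{SecDisc} and~\ref{SecPlan} treat discretization and planning. Section~\ref{SecRed} develops the reduction of the number of intervals, and Section~\ref{SecExec} proves the main theorem. Section~\ref{SecEx} gives the lower bounds, and Section~\ref{SecConc} concludes.

\subsection{Notation}
\subsubsection*{Sets}
We write $\ii{k_1}{k_2}$ for $[k_1,k_2]\cap\Z$. A polyhedron is the solution set of finitely many non-strict linear inequalities. A polytope is a nonempty bounded polyhedron.
\subsubsection*{Operators}
The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm that it induces, and $\otimes$ is the Kronecker product.

\section{Problem Statement}\label{SecProblem}
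\subsection{Signal Temporal Logic Specifications}
As in \cite{PB}, formulas are built from $\mathrm{True}$ and predicates $\gamma^\top x+\beta>0$ by negation, conjunction, and the operators $\operatorname{G}_{[t_1,t_2]}$ and $\operatorname{U}_{[t_1,t_2]}$, where $0\le t_1\le t_2<\infty$. The formula $\Sub^1\operatorname{U}_{[t_1,t_2]}\Sub^2$ holds at time $t$ if there is $t'\in[t+t_1,t+t_2]$ such that $\Sub^2$ holds at $t'$ and $\Sub^1$ holds throughout $[t,t']$. Moreover, $\operatorname{F}_I\Sub=\mathrm{True}\operatorname{U}_I\Sub$ and $\operatorname{G}_I\Sub=\neg\operatorname{F}_I\neg\Sub$. We write $x\models\Sp$ if $\Sp$ holds for the signal $x$ at time $0$. This depends only on the restriction of $x$ to $[0,\mathfrak h]$, where the horizon $\mathfrak h$ is the largest sum of upper time bounds along a branch of $\Sp$.

We put $\Sp$ in negation normal form, using $\mathrm{False}$, disjunction, and the dual of until. Let $\mathcal L$ be its set of \emph{literals}, that is, of predicates and negated predicates. For $\ell\in\mathcal L$, set $f_\ell(x)=\gamma^\top x+\beta$ if $\ell$ is a predicate and $f_\ell(x)=-\gamma^\top x-\beta$ if it is a negated one.

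\begin{definition}
A continuous signal $x$ has \emph{margin} $\rho\in\R$ if it satisfies the formula obtained from $\Sp$ by replacing every literal $\ell$ by $f_\ell(x)\ge\rho$.
\end{definition}

A positive margin implies $x\models\Sp$, and $x\models\Sp$ implies margin $0$. The usual robustness of $x$ \cite{FP,DM} is obtained by evaluating $\ell$ as $f_\ell(x(t))$ and the operators by minima and maxima. These are extrema of continuous functions on compact intervals, so they are attained. By induction on the formula, $x$ therefore has margin $\rho$ if and only if its robustness is at least $\rho$. In the same way, if no literal is negated, then $x\models\Sp$ if and only if the robustness is positive.

\subsection{Continuous-time Signal Temporal Logic Control}
Consider the system
\begin{equation}\label{Sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathcal X_0,
\end{equation}
where $\mathcal X_0\subset\R^n$ is bounded. An input is \emph{admissible} if it is measurable and takes values in a given polytope $\mathcal U\subset\R^m$. It \emph{attains} margin $\rho$ if its state trajectory has margin $\rho$. An unbounded polyhedral input set can be treated after intersecting it with a box.

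We assume that every time bound in $\Sp$ is an integer multiple of $\tau>0$, and we set
\[
H=\mathfrak h/\tau+1,\qquad T=H\tau .
\]
We work on $[0,T]$. The last period only avoids special cases at the horizon, and the input on it has no effect on satisfaction.

Let $a=\|A\|$, let $g$ be the largest value of $\|\gamma\|_1$ among the predicates, and let $\bar u=\max_{u\in\mathcal U}\|Bu\|$. By Gr\"onwall's inequality, all admissible trajectories obey
\[
\|x(t)\|\le R:=e^{aT}\Big(\sup_{x_0\in\mathcal X_0}\|x_0\|+T\bar u\Big)
\]
on $[0,T]$. We fix a positive number $v\ge aR+\bar u$, so that $\|\dot x\|\le v$.

\textit{Problem:} Construct an MILP whose feasibility yields an input that attains margin $\rho$, and that is feasible whenever some admissible input attains margin $\rho+\varepsilon$. The number of sampling intervals should grow as slowly as possible as $\varepsilon\to0$.

The next example explains why we work with literals.

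\begin{example}\label{ExNeg}
Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=0$, and $x_0=(-1,8,-16)$. Take $\Sp=\operatorname{G}_{[0,1]}\neg(x_1>0)$ and $\tau=1$. All trajectories are quadratic, so the system is a second-order interpolator of its sampled model in the sense of \cite{PB}. Since $x_1(0)=x_1(1)=-1$, the sampled formula holds. The inter-sample constraints of \cite{PB} are active only when a predicate is true, so the MILP of that paper is feasible. However, $x_1(1/2)=1$. Negated predicates thus need inter-sample constraints of their own.
\end{example}

\subsection{Hierarchical Control with Free Sampling Instants}
We keep the three steps of \cite{PB}.
\begin{enumerate}
\item \textit{Discretization:} We split a period into $N$ intervals of undetermined lengths and repeat this pattern in every period.
\item \textit{Discretization-aware Planning:} An MILP chooses the lengths, the inputs, and the literals to be enforced on each interval.
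\item \textit{Continuous-time Execution:} Each planned input is held constant on its interval.
\end{enumerate}

\section{Discretization}\label{SecDisc}
Given lengths $\delta_0,\dots,\delta_{N-1}\ge0$ with sum $\tau$, the sampling instants are
\begin{equation}\label{Grid}
t_{iN+j}=i\tau+\delta_0+\dots+\delta_{j-1},\quad i\ge0,\ j\in\ii{0}{N-1}.
\end{equation}

\subsection{Formula Discretization}
Because \eqref{Grid} is periodic, the discrete-time formula will not depend on the lengths. To make this precise, call $\mathbb T$ a \emph{time line} if it is $\R_{\ge0}$ or $\Z_{\ge0}$, equipped with a positive period $P\in\mathbb T$. A \emph{valuation} is a map $\Lambda:\mathbb T\to2^{\mathcal L}$. We write $\Lambda\models\Sp$ if $\Sp$ holds at $0$ when each interval $[k_1\tau,k_2\tau]$ is read as $[k_1P,k_2P]\cap\mathbb T$, and each literal $\ell$ is read as $\ell\in\Lambda(t)$.

This relation is preserved when the sets $\Lambda(t)$ are enlarged. It depends only on times up to $(H-1)P$, and we extend valuations by the empty set where they are not specified. A signal $x$ has margin $\rho$ exactly when the valuation
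\[
\Lambda_{x,\rho}(t)=\{\ell\in\mathcal L\mid f_\ell(x(t))\ge\rho\},
\]
with period $\tau$, satisfies $\Sp$.

\begin{lemma}\label{LemWarp}
Let $\mathbb T$ and $\mathbb T'$ be time lines with periods $P$ and $P'$. Let $\pi:\mathbb T\to\mathbb T'$ be nondecreasing and surjective, with $\pi(t+P)=\pi(t)+P'$. Then, for every valuation $\Lambda$ on $\mathbb T'$, we have $\Lambda\models\Sp$ if and only if $\Lambda\circ\pi\models\Sp$.
\end{lemma}
\begin{proof}
A nondecreasing surjection maps $0$ to $0$ and maps $[t,t']$ onto $[\pi(t),\pi(t')]$. In particular, $\pi$ maps $[t+k_1P,t+k_2P]$ onto $[\pi(t)+k_1P',\pi(t)+k_2P']$. All quantifiers in the semantics range over intervals of these two kinds. By structural induction, a subformula holds for $\Lambda\circ\pi$ at $t$ if and only if it holds for $\Lambda$ at $\pi(t)$.
\end{proof}

This allows us to pass between discrete and continuous time in both directions.

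\begin{lemma}\label{LemSample}
Equip $\Z_{\ge0}$ with period $N$ and $\R_{\ge0}$ with period $\tau$.
\begin{enumerate}
\item If a valuation $\Lambda_d$ on $\Z_{\ge0}$ satisfies $\Sp$, then so does
\begin{equation}\label{Lc}
\Lambda_c(t)=\bigcup\{\Lambda_d(p)\mid t_p\le t\le t_{p+1}\},
\end{equation}
for any grid \eqref{Grid}.
\item Let $x:[0,T]\to\R^n$ have margin $\rho$, and let $\eta=\tau/N$. Then the valuation
\begin{equation}\label{Ld}
\Lambda_d(p)=\bigcup_{t\in[p\eta,(p+1)\eta]}\Lambda_{x,\rho}(t),\qquad p<HN,
\end{equation}
satisfies $\Sp$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), use an auxiliary copy of $\R_{\ge0}$ with period $N$. Lemma~\ref{LemWarp} applies on it both to the floor function and to the piecewise affine map $\vartheta$ with $\vartheta(p)=t_p$, also when some lengths vanish. Since $\Lambda_c(\vartheta(s))\supset\Lambda_d(\lfloor s\rfloor)$, the claim follows. For 2), apply Lemma~\ref{LemWarp} to $\pi(t)=\lfloor t/\eta\rfloor$, and note that $\Lambda_d(\pi(t))\supset\Lambda_{x,\rho}(t)$ for $t<T$.
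\end{proof}

\subsection{System Discretization}
The sampled dynamics are nonlinear in the lengths. We represent them exactly by writing each length in binary. Set $q=\tau/N^3$ and $\bar r=\lfloor3\log_2N\rfloor$, and impose
\begin{equation}\label{Bits}
\delta_j=q\sum_{r=0}^{\bar r}2^r\zeta_{j,r},\quad \zeta_{j,r}\in\{0,1\},\quad\sum_{j=0}^{N-1}\delta_j=\tau .
\end{equation}
Every multiple of $q$ in $[0,\tau]$ has such an expansion. In particular, the uniform grid is included. Define
\begin{equation}\label{Mat}
A_r=e^{2^rqA},\qquad B_r=\int_0^{2^rq}e^{sA}B\,ds .
\end{equation}
For $p=iN+j<HN$ and $r\in\ii{0}{\bar r}$, we impose
\begin{equation}\label{Dyn}
\begin{aligned}
&\xi_{p,0}=x_p,\qquad x_{p+1}=\xi_{p,\bar r+1},\qquad u_p\in\mathcal U,\\
&\xi_{p,r+1}=\xi_{p,r}+\zeta_{j,r}\big((A_r-I)\xi_{p,r}+B_ru_p\big).
\end{aligned}
\end{equation}
Stage $r$ advances the system for a time $2^rq$ if $\zeta_{j,r}=1$, and does nothing otherwise. Hence $x_p=x(t_p)$, where $x$ is the trajectory of \eqref{Sys} under the admissible input
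\begin{equation}\label{Hold}
u(t)=u_p,\qquad t\in[t_p,t_{p+1}).
\end{equation}
Each $\xi_{p,r}$ is also a value of this trajectory, so $\|\xi_{p,r}\|\le R$.

We record one more consequence of Gr\"onwall's inequality. If $x$ is the trajectory of an admissible input $u$ and $y:[0,T]\to\R^n$ is continuous, then
\begin{multline}\label{Gron}
\max_{t\le T}\|x(t)-y(t)\|\\
\le e^{aT}\max_{t\le T}\Big\|y(t)-x_0-\int_0^t(Ay+Bu)\,ds\Big\| .
\end{multline}
We call the vector on the right the \emph{residual} of $y$ for $u$.

\section{Discretization-aware Planning}\label{SecPlan}
\subsection{Inter-sample Constraints}
For $\ell\in\mathcal L$ and $p<HN$, a binary variable $z_\ell^p$ indicates that $\ell$ is enforced on $[t_p,t_{p+1}]$. Under a constant input, $\ddot x=A\dot x$, so the second derivative of $f_\ell(x(t))$ is at most $gav$ in absolute value. On an interval of length $\delta$, this function thus differs from its linear interpolant by at most $gav\delta^2/8$. For $p=iN+j$, we impose
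\begin{equation}\label{Inter}
z_\ell^p=1\ \Longrightarrow\ \min\{f_\ell(x_p),f_\ell(x_{p+1})\}\ge\rho+\frac{gav}{8}\delta_j^2 .
\end{equation}
This guarantees that
\begin{equation}\label{InterG}
z_\ell^p=1\ \Longrightarrow\ \forall t\in[t_p,t_{p+1}]:\ f_\ell(x(t))\ge\rho .
\end{equation}

\subsection{STL Constraints}
We require, with period $N$, that
\begin{equation}\label{Logic}
\Lambda_d\models\Sp,\qquad\text{where }\Lambda_d(p)=\{\ell\mid z_\ell^p=1\}.
\end{equation}
Following \cite{Raman}, we evaluate all subformulas at the indices $\ii{0}{HN-1}$ by a Boolean circuit. Restricting the quantifiers to these indices does not change the value of $\Sp$ at $0$. A negation is encoded by $z=1-z'$. A conjunction is encoded by $0\le z$, $z\le z'$, $z\le z''$, and $z\ge z'+z''-1$. Gate variables are then automatically binary.

A standard decomposition of until (see, e.g., \cite{YBT}) keeps the circuit small. The formula $\Sub^1\operatorname{U}_{[k_1\tau,k_2\tau]}\Sub^2$ holds at $p$ if and only if $\Sub^1$ holds throughout $\ii{p}{p+k_1N}$, $\Sub^2$ holds somewhere in $\ii{p+k_1N}{p+k_2N}$, and $w_{p+k_1N}=1$. Here,
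\[
w_p=z^p_{\Sub^1}\wedge(z^p_{\Sub^2}\vee w_{p+1}),\qquad w_p=0\text{ for }p\ge HN,
\]
and $z^p_{\Sub}$ is the value of $\Sub$ at $p$. Indeed, the first occurrence of $\Sub^2$ from $p+k_1N$ onward is a witness whenever there is one. Conjunctions and disjunctions over all windows of length $2^r$ are computed from those of length $2^{r-1}$, and any window is a union of two such windows. Thus, $O(HN\log(2HN))$ gates per subformula suffice.

\subsection{MILP}
By \eqref{Bits}, $\delta_j^2=q\sum_r2^r\zeta_{j,r}\delta_j$. Hence, every nonlinear term in \eqref{Dyn} and \eqref{Inter} is a product of a binary variable $\zeta$ and an affine expression $e$ with a known bound $|e|\le M$. Such a product equals the unique $y$ for which \cite{Glover}
\[
|y|\le M\zeta,\qquad |y-e|\le M(1-\zeta).
\]
The implication \eqref{Inter} becomes two linear inequalities after subtracting $M(1-z_\ell^p)$ from its right-hand side, with $M$ sufficiently large.

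We denote the MILP given by \eqref{Bits}, \eqref{Dyn}, \eqref{Inter}, and \eqref{Logic} by $\mathcal Z_N(x_0,\rho)$. It has $N(\bar r+1+H|\mathcal L|)$ binary variables. For a fixed system and formula, it has $O(N\log(2N))$ variables and constraints in total. Its coefficients are treated as exact real numbers. The margin $\rho$ may also be a decision variable in a bounded interval.

\section{Reduction of the Number of Intervals}\label{SecRed}
A trajectory with margin $\varepsilon$ may pass between the regions defined by the predicates on the order of $1/\varepsilon$ times. Removing repeated visits within a time window of length $\Delta$ changes the integral of the state by $O(\Delta^2)$. Through the drift, these errors can add up to order $\Delta$ over the horizon. We show that the visits can be removed in such a way that the errors cancel.

\subsection{Stacking the Periods}
Following the idea of \cite{ORW}, we read all $H$ periods simultaneously. Let $\mathcal A$ be the alphabet of subsets of $\ii{0}{H-1}\times\mathcal L$. A word $\alpha_0\cdots\alpha_{N-1}$ of any length $N\ge1$ represents the valuation
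\[
\Lambda_d(iN+j)=\{\ell\mid(i,\ell)\in\alpha_j\}
\]
with period $N$. The word is \emph{accepted} if $\Lambda_d\models\Sp$.

\begin{lemma}\label{LemAut}
The accepted words are recognized by a deterministic finite automaton with state set $\mathcal Q$ such that $\omega\cdot\alpha\alpha=\omega\cdot\alpha$ for all $\omega\in\mathcal Q$ and $\alpha\in\mathcal A$. Here, $\omega\cdot w$ is the state reached from $\omega$ by reading $w$.
\end{lemma}
\begin{proof}
Identify $iN+j$ with $(i,j)$. The order of the indices becomes the lexicographic order, and adding $kN$ maps $(i,j)$ to $(i+k,j)$. A quantifier in the semantics thus becomes a finite Boolean combination, over the first coordinate, of quantifiers over the second coordinate. The latter involve only comparisons of positions in the word. By structural induction, for each subformula and each $i$, truth at $(i,j)$ is expressed by a first-order formula in $j$ that uses only the order and the letters, and that does not depend on $N$. Languages definable in this way are regular \cite{Buchi}.

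Take the minimal complete deterministic automaton. Duplicating a letter does not affect acceptance, by Lemma~\ref{LemWarp} applied to the map that merges the two copies in every period. Hence, for every word $w$, the words $w\alpha$ and $w\alpha\alpha$ have the same accepted continuations and lead to the same state. Since all states are reachable, the claim follows.
\end{proof}

\subsection{Domination by Paths with Few Segments}
Let $d=nH$. Consider polyhedra $C_\alpha\subset\R^d$, $\alpha\in\mathcal A$, and a polytope $V\subset\R^d$, each described by at most $F$ inequalities.

\begin{definition}
A \emph{path} on an interval $I$ consists of nodes $\min I=s_0<\dots<s_L=\max I$, a word $\alpha_1\cdots\alpha_L$, and a continuous map $Y:I\to\R^d$. On each segment $[s_{l-1},s_l]$, the map $Y$ is affine, has derivative in $V$, and takes values in $C_{\alpha_l}$. Given $\omega\in\mathcal Q$, two paths on $I$ are \emph{$\omega$-equivalent} if they agree at both ends of $I$ and their words lead from $\omega$ to the same state.
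\end{definition}

We define
\begin{equation}\label{K}
\chi=3|\mathcal Q||\mathcal A|,\quad S=2^{3F+6}|\mathcal A|+2,\quad K=2^{(\chi S)^\chi}.
\end{equation}
What matters is that $K$ depends neither on $I$ nor on the coefficients of the inequalities.

\begin{proposition}\label{PropDom}
For every path $Y^0$ on $I$, every $\omega\in\mathcal Q$, and every $c\in\R^d$, there is an $\omega$-equivalent path $Y$ with at most $K$ segments such that $c^\top Y(s)\ge c^\top Y^0(s)$ for all $s\in I$.
\end{proposition}
\begin{proof}
We first construct a finite set of slopes. For a letter $\alpha$, times $s'<s''$, and points $X',X''\in\R^d$, let $\mathcal P$ be the set of pairs $(s,Z)$ such that
\begin{equation}\label{Way}
\begin{gathered}
s'\le s\le s'',\qquad Z\in C_\alpha,\\
Z-X'\in(s-s')V,\qquad X''-Z\in(s''-s)V .
\end{gathered}
\end{equation}
Write $V=\{\nu\mid D\nu\le e\}$. As $V$ is a polytope, $\lambda V=\{\nu\mid D\nu\le\lambda e\}$ for all $\lambda\ge0$. Therefore, $\mathcal P=\{\xi\mid G_\alpha\xi\le b\}$, where $G_\alpha$ has at most $3F+2$ rows and only $b$ depends on $s',s'',X',X''$.

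Let $\Pi(s,Z)=(s,c^\top Z)\in\R^2$. By Farkas' lemma, a point $P\in\R^2$ belongs to $\Pi\mathcal P$ if and only if
\[
\mu^\top b+(\mu_+-\mu_-)^\top P\ge0
\]
for all $(\mu,\mu_+,\mu_-)\ge0$ with $\mu^\top G_\alpha+(\mu_+-\mu_-)^\top\Pi=0$. These multipliers form a pointed cone whose extreme rays have distinct supports, so there are at most $2^{3F+6}$ extreme rays. Thus, $\Pi\mathcal P$ is described by inequalities whose normals belong to a set $\mathcal N_\alpha\subset\R^2$ of at most $2^{3F+6}$ vectors, and this set does not depend on $b$.

List the numbers $-n_1/n_2$, for all $(n_1,n_2)\in\bigcup_\alpha\mathcal N_\alpha$ with $n_2\ne0$, together with $\min c^\top V-1$ and $\max c^\top V+1$, as $\sigma_1<\sigma_2<\cdots$. There are at least two and at most $S$ of them. By construction, no function $\sigma\mapsto n_1+n_2\sigma$ with $(n_1,n_2)\in\bigcup_\alpha\mathcal N_\alpha$ takes both positive and negative values on an interval $[\sigma_r,\sigma_{r+1}]$.

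Next, among the $\omega$-equivalent paths with $c^\top Y\ge c^\top Y^0$, choose one with the smallest number $L$ of segments. Suppose that $L>K$. For $l\in\ii{1}{L}$, give the point $P_l=(s_l,y_l)=\Pi(s_l,Y(s_l))$ the color
\[
(\omega\cdot\alpha_1\cdots\alpha_l,\ \alpha_l,\ l\bmod3).
\]
There are at most $\chi$ colors, and all chords between these points have slopes in $c^\top V$. Lemma~\ref{LemPlane} in the appendix gives indices $i<j$ of the same color and an index $r$ such that $y_l\le\phi(s_l)$ for all $l\in\ii{i}{j}$, where
\begin{equation}\label{Tent}
\phi(s)=\min\{y_i+\sigma_{r+1}(s-s_i),\ y_j+\sigma_r(s-s_j)\}.
\end{equation}
Since $\phi$ is concave, $c^\top Y\le\phi$ on $[s_i,s_j]$. The cases $l=i$ and $l=j$ show that the chord $P_iP_j$ has slope in $[\sigma_r,\sigma_{r+1}]$. Hence, the graph of $\phi$ over $[s_i,s_j]$ is the polygonal line $P_iP_*P_j$, where
\[
P_*=P_i+\lambda(1,\sigma_{r+1})=P_j-\lambda'(1,\sigma_r),\qquad\lambda,\lambda'\ge0 .
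\]

We now lift $P_*$. Take \eqref{Way} with $\alpha=\alpha_i=\alpha_j$, $(s',X')=(s_i,Y(s_i))$, and $(s'',X'')=(s_j,Y(s_j))$. Both $X'$ and $X''$ lie in $C_\alpha$, and $X''-X'\in(s''-s')V$ by convexity. So $P_i,P_j\in\Pi\mathcal P$. For any normal in $\mathcal N_\alpha$, its inner products with $P_*-P_i$ and $P_j-P_*$ do not have opposite signs. Its inner product with $P_*$ thus lies between those with $P_i$ and $P_j$. It follows that $P_*=\Pi(s_*,Z_*)$ for some $(s_*,Z_*)\in\mathcal P$.

Replace $Y$ on $[s_i,s_j]$ by the two segments through $(s_*,Z_*)$, label them $\alpha$, and omit one if its duration is zero. By \eqref{Way} and the convexity of $C_\alpha$, the result is a path. As $\alpha_i=\alpha$, Lemma~\ref{LemAut} shows that the new letters leave the state $\omega\cdot\alpha_1\cdots\alpha_i$ unchanged, and this state equals $\omega\cdot\alpha_1\cdots\alpha_j$. The new path is therefore $\omega$-equivalent to $Y$. Its inner product with $c$ on $[s_i,s_j]$ is $\phi\ge c^\top Y$. It has fewer segments because $j-i\ge3$, which contradicts the choice of $Y$.
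\end{proof}

\subsection{Balancing the Windows}
Split $[0,\tau]$ into windows $I_k=[k\Delta,(k+1)\Delta]$, where $\Delta=\tau/J$ and $k\in\ii{0}{J-1}$. On $I_k$, we consider paths with velocities in a polytope $V_k$ that is described by at most $F$ inequalities and whose elements have norm at most $v$. A \emph{plan} is a continuous concatenation of such paths, one for each window, whose concatenated word is accepted.

\begin{proposition}\label{PropBal}
For every plan $Y^0$, there is a plan $Y$ with at most $K$ segments per window such that, for all $k\in\ii{0}{J}$, we have $Y(k\Delta)=Y^0(k\Delta)$ and
\begin{equation}\label{Bal}
\Big\|\int_0^{k\Delta}(Y-Y^0)\,ds\Big\|\le(2d+1)v\Delta^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\omega_k$ be the state that the word of $Y^0$ reaches from the initial state at the start of $I_k$. Consider the paths $Y$ on $I_k$ that have at most $K$ segments and are $\omega_k$-equivalent to the restriction of $Y^0$. Any choice of one such path per window gives a plan with the required values at the window ends.

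Let $D_k$ be the set of the vectors $\int_{I_k}(Y-Y^0)\,ds$ for these paths. The difference $Y-Y^0$ is $2v$-Lipschitz and vanishes at both ends of $I_k$, so these vectors have norm at most $v\Delta^2$. By Proposition~\ref{PropDom}, for every $c$ there is $e\in D_k$ with $c^\top e\ge0$. Hence, the origin cannot be strictly separated from the compact set $\operatorname{conv}\overline{D_k}$, and it belongs to this set.

Lemma~\ref{LemBG} in the appendix selects one vector from each $\overline{D_k}$ such that all partial sums have norm at most $2dv\Delta^2$. Replacing each selected vector by an element of $D_k$ at distance at most $v\Delta^2/J$ gives \eqref{Bal}.
\end{proof}

\section{Continuous-time Execution}\label{SecExec}
We execute a solution of the MILP by the input \eqref{Hold}. To state the guarantees, take an integer $F\ge H|\mathcal L|$ such that $(B\mathcal U)^H$ is described by at most $F$ inequalities, and let $K$ be given by \eqref{K}. Define
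\begin{align*}
E&=e^{aT}\big(a(aT+2nH^2+2H+2)+2H/\tau\big),\\
C_1&=gv\tau\,(1+e^{aT}+a\tau/8),\\
C_2&=4K^2gv\tau^2\,(E+3a/2+2/\tau),
\end{align*}
and
\begin{equation}\label{Eps}
\varepsilon_N=\min\Big\{\frac{C_1}{N},\frac{C_2}{N^2}\Big\}.
\end{equation}
The first term is the familiar bound for a uniform grid. We include it because it is the smaller one for moderate $N$.

\begin{theorem}\label{ThMain}
Consider the system \eqref{Sys} with a polytope $\mathcal U$ and a bounded set $\mathcal X_0$. Let $\Sp$ be an STL formula with affine predicates whose time bounds are integer multiples of $\tau$. For all $N\ge1$, $x_0\in\mathcal X_0$, and $\rho\in\R$, the following statements hold.
\begin{enumerate}
\item For every feasible solution of $\mathcal Z_N(x_0,\rho)$, the input \eqref{Hold} is admissible and attains margin $\rho$. In particular, it enforces $\Sp$ if $\rho>0$.
\item If some admissible input attains margin $\rho+\varepsilon_N$, then $\mathcal Z_N(x_0,\rho)$ is feasible.
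\end{enumerate}
\end{theorem}
\begin{proof}
For 1), admissibility follows from \eqref{Dyn}. By \eqref{Logic} and Lemma~\ref{LemSample}, the valuation \eqref{Lc} satisfies $\Sp$. By \eqref{InterG}, it is contained in $\Lambda_{x,\rho}$. Thus, $x$ has margin $\rho$.

For 2), let $u^*$ be an admissible input whose trajectory $x^*$ has margin $\rho^*=\rho+\varepsilon_N$.

Suppose first that $\varepsilon_N=C_1/N$. Take the uniform grid with step $\eta=\tau/N$, and choose the $z_\ell^p$ by \eqref{Ld}, applied to $x^*$ and $\rho^*$. Let $u_p\in\mathcal U$ be the mean of $u^*$ on $[t_p,t_{p+1}]$. The residual of $x^*$ for \eqref{Hold} is $\int_0^tB(u^*-u)\,ds$. It is $2v$-Lipschitz and vanishes on the grid, so its norm is at most $v\eta$. If $z_\ell^p=1$, then \eqref{Gron} shows that $f_\ell(x_p)$ and $f_\ell(x_{p+1})$ are at least $\rho^*-gv\eta(1+e^{aT})$. The definition of $C_1$ now gives \eqref{Inter}, and the MILP is feasible.

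Suppose now that $\varepsilon_N=C_2/N^2<C_1/N$. Since $C_2\ge K^2C_1$, we have $N\ge K$. Set
\[
J=\lfloor N/K\rfloor,\qquad\Delta=\tau/J\le2K\tau/N,\qquad\eta=\tau/J^2 .
\]
We construct a feasible solution in four steps.

\textit{Step 1: A plan with many segments.}
For $s\in[0,\tau]$, stack the periods as
\[
X^*(s)=(x^*(i\tau+s))_{i=0}^{H-1},\quad U^*(s)=(u^*(i\tau+s))_{i=0}^{H-1}.
\]
Then $\dot X^*=\bm AX^*+\bm BU^*$, with $\bm A=I\otimes A$ and $\bm B=I\otimes B$. On the window $I_k$, replace the drift by its mean,
\[
b_k=\frac1\Delta\int_{I_k}\bm AX^*\,ds,\qquad V_k=b_k+(B\mathcal U)^H,
\]
and define
\[
\tilde X(s)=X^*(k\Delta)+\int_{k\Delta}^s(b_k+\bm BU^*)\,ds' .
\]
The elements of $V_k$ have norm at most $v$. The function $\tilde X$ agrees with $X^*$ at both ends of each window. Since $\|\bm AX^*-b_k\|\le av\Delta$ on $I_k$, we also have $\|\tilde X-X^*\|\le av\Delta^2$.

Let $Y^0$ interpolate $\tilde X$ linearly at the multiples of $\eta$. These include the window ends. By convexity, the velocities of $Y^0$ on $I_k$ belong to $V_k$. If $s$ and $s'$ lie in the same interval $[j\eta,(j+1)\eta]$, then
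\begin{equation}\label{E1}
\|Y^0(s)-X^*(s')\|\le e_1:=(a+1/\tau)v\Delta^2,
\end{equation}
because both interpolated values are within $av\Delta^2+v\eta=e_1$ of $X^*(s')$.

Label the $J^2$ segments of $Y^0$ by the word that represents \eqref{Ld}, applied to $x^*$ and $\rho^*$ with $J^2$ in place of $N$. This word is accepted by Lemma~\ref{LemSample}. Writing $X_i\in\R^n$ for the $i$-th block of $X$, define
\[
C_\alpha=\{X\mid f_\ell(X_i)\ge\rho^*-ge_1\text{ for all }(i,\ell)\in\alpha\}.
\]
By \eqref{Ld} and \eqref{E1}, each segment lies in the polyhedron of its letter. Thus, $Y^0$ is a plan.

\textit{Step 2: A plan with few segments.}
Let $Y$ be the plan given by Proposition~\ref{PropBal}. It has at most $JK\le N$ segments. On each segment in $I_k$, choose $U\in\mathcal U^H$ such that $\dot Y=b_k+\bm BU$.

Undoing the stacking turns $Y$, $Y^0$, the inputs $U$, and the drifts $b_k$ into functions $y$, $y^0$, $\hat u$, and $b$ on $[0,T]$. As $Y$ and $X^*$ agree at all window ends, including $0$ and $\tau$, the function $y$ is continuous and agrees with $x^*$ at every multiple of $\Delta$. Moreover, $\dot y=b+B\hat u$, so the residual of $y$ for $\hat u$ is $\int_0^t(b-Ay)\,ds$.

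Let $t'$ be the largest multiple of $\Delta$ with $t'\le t$. By the definition of $b$,
\[
\int_0^{t'}(b-Ay)=A\int_0^{t'}(x^*-y^0)+A\int_0^{t'}(y^0-y).
\]
The first integral on the right has norm at most $Te_1=(aT+H)v\Delta^2$. The second is a sum of at most $H$ blocks of integrals bounded in \eqref{Bal}, so its norm is at most $H(2nH+1)v\Delta^2$. On the window that starts at $t'$, both $x^*$ and $y$ stay within $v\Delta$ of $x^*(t')$, and hence $\|b-Ay\|\le2av\Delta$ there. Altogether,
\begin{equation}\label{Res}
\Big\|\int_0^t(b-Ay)\,ds\Big\|\le a(aT+2nH^2+2H+2)v\Delta^2 .
\end{equation}

\textit{Step 3: Rounding the instants.}
Append intervals of length zero at $s=\tau$, repeating the last letter and the last input, until there are exactly $N$ intervals. By Lemma~\ref{LemAut}, the word is still accepted. It therefore defines variables $z_\ell^p$ that satisfy \eqref{Logic}.

Let $\hat t_p$ be the resulting periodic grid, and let $u_p$ be the input assigned to its $p$-th interval. Round the instants down to $t_p=q\lfloor\hat t_p/q\rfloor$. Since $\tau$ is a multiple of $q$, this is again a grid \eqref{Grid}, and its lengths have the form \eqref{Bits}. As $N\ge J$, we have $q\le\Delta^2/\tau\le\Delta$, so every length is at most $\Delta+q\le2\Delta$.

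Let $u$ be the input \eqref{Hold} on the rounded grid, and let $x$ be its trajectory. This trajectory determines variables that satisfy \eqref{Dyn}. The inputs $u$ and $\hat u$ differ only on the intervals $[t_p,\hat t_p)$, whose total length is at most $HNq\le H\Delta^2/\tau$. Replacing $\hat u$ by $u$ thus changes the residual by at most $2Hv\Delta^2/\tau$. By \eqref{Gron} and \eqref{Res},
\begin{equation}\label{E2}
\max_{t\le T}\|x(t)-y(t)\|\le Ev\Delta^2 .
\end{equation}

\textit{Step 4: The inter-sample constraints.}
Let $z_\ell^p=1$ and $p'\in\{p,p+1\}$. Since $Y$ is a plan, $f_\ell(y(\hat t_{p'}))\ge\rho^*-ge_1$. From \eqref{E2} and $|t_{p'}-\hat t_{p'}|\le q\le\Delta^2/\tau$, we obtain
\[
f_\ell(x_{p'})\ge\rho^*-gv\Delta^2(E+a+2/\tau).
\]
Furthermore, $gav\delta_j^2/8\le gav\Delta^2/2$. Consequently,
\begin{align*}
f_\ell(x_{p'})-\frac{gav}{8}\delta_j^2
&\ge\rho^*-gv\Delta^2\Big(E+\frac{3a}2+\frac2\tau\Big)\\
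&\ge\rho^*-C_2/N^2=\rho .
\end{align*}
Hence \eqref{Inter} holds, and $\mathcal Z_N(x_0,\rho)$ is feasible.
\end{proof}

Let $\rho_{\mathrm{opt}}(x_0)$ be the supremum of the margins attained by admissible inputs. Let $\rho_N(x_0)$ be the supremum of the $\rho$ for which $\mathcal Z_N(x_0,\rho)$ is feasible.

\begin{corollary}\label{Cor}
Under the assumptions of Theorem~\ref{ThMain}, the following statements hold for all $x_0\in\mathcal X_0$.
\begin{enumerate}
\item $\rho_N(x_0)\le\rho_{\mathrm{opt}}(x_0)\le\rho_N(x_0)+C_2/N^2$.
\item If margin $\varepsilon>0$ is attainable, then $\mathcal Z_N(x_0,\varepsilon/2)$ is feasible for all $N\ge\sqrt{2C_2/\varepsilon}$. As $\varepsilon\to0$, an MILP of size $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ thus suffices.
\item If $\mathcal Z_N(x_0,-\varepsilon_N)$ is infeasible, then no admissible input enforces $\Sp$.
\item If no literal of $\Sp$ is negated, then an admissible input that enforces $\Sp$ exists if and only if $\rho_N(x_0)>0$ for some $N$.
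\end{enumerate}
\end{corollary}
\begin{proof}
Statements 1) and 2) follow from Theorem~\ref{ThMain} and \eqref{Eps}. Statement 3) follows because satisfaction implies margin $0$. In the setting of 4), satisfaction is equivalent to a positive margin, so the claim follows from 1).
\end{proof}

If a continuous input is desired, as in \cite{PB}, one may extend \eqref{Hold} by a constant and replace it by its moving average $\eta^{-1}\int_t^{t+\eta}u\,ds$, for any $\eta>0$. This input is continuous, piecewise affine, and admissible. The integral $\int_0^tBu\,ds$ changes by at most $v\eta$, so by \eqref{Gron} the margin decreases by at most $gve^{aT}\eta$.

Algorithm~\ref{Alg} summarizes the scheme. The automaton and the constants $K$ and $C_2$ are used only in the analysis.

\begin{algorithm}
\caption{Hierarchical STL control with free sampling instants}\label{Alg}
\begin{algorithmic}[1]
\Require $A$, $B$, $\mathcal U$, $\Sp$, $\tau$, $x_0$, $N$, and $\rho>0$
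\Statex \textbf{Discretization}
\State Put $\Sp$ in negation normal form;
\State Compute $g$, $a$, $v$, and the matrices \eqref{Mat};
\Statex \textbf{Planning}
\State Form $\mathcal Z_N(x_0,\rho)$ from \eqref{Bits}, \eqref{Dyn}, \eqref{Inter}, and \eqref{Logic};
\State If it is infeasible, report that margin $\rho+\varepsilon_N$ is unattainable and stop;
\Statex \textbf{Continuous-time Execution}
\State Recover the instants \eqref{Grid} and apply \eqref{Hold};
\Ensure An admissible input that attains margin $\rho$
\end{algorithmic}
\end{algorithm}

\section{Examples and Lower Bounds}\label{SecEx}
Two examples show that the exponent in Theorem~\ref{ThMain} is optimal and that it requires free sampling instants. They concern the following way of certifying a trajectory.

\begin{definition}
A partition of $[0,\mathfrak h]$ into intervals \emph{certifies} a trajectory $x$ if there is a valuation $\Lambda\models\Sp$ that is constant on the interior of each interval and such that, for every $t\in[0,\mathfrak h]$, all literals in $\Lambda(t)$ are true at $x(t)$.
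\end{definition}

By \eqref{Lc}, a solution of $\mathcal Z_N(x_0,\rho)$ with $\rho>0$ gives such a partition. So does any sound scheme that enforces chosen literals on whole segments, for instance through Bernstein coefficients as in \cite{PB,WD}. The definition places no restriction on the form of the input.

\begin{theorem}\label{ThLower}
For each of the following statements, there are a system \eqref{Sys}, a polytope $\mathcal U$, a bounded set $\mathcal X_0$, and a formula with $\mathfrak h=\tau=1$ for which it holds for all $\varepsilon\in(0,1/25]$.
\begin{enumerate}
\item There is $x_0\in\mathcal X_0$ from which margin $\varepsilon$ is attainable, while every partition that certifies an admissible trajectory from $x_0$ has at least $1/(8\sqrt\varepsilon)$ intervals.
\item For every partition with fewer than $1/(4\varepsilon)$ intervals, there is $x_0\in\mathcal X_0$ from which margin $\varepsilon$ is attainable, while this partition certifies no admissible trajectory from $x_0$.
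\end{enumerate}
\end{theorem}
\begin{proof}
For 1), consider a planar vehicle with two constant states,
\[
\dot y=w,\qquad\dot w=u\in[-1,1]^2,\qquad\dot c_1=\dot c_2=0,
\]
and let $\mathcal X_0=[-1,1]^6$. The vehicle must remain in a box while keeping a minimum speed:
\[
\Sp=\operatorname{G}_{[0,1]}\Big(\bigwedge_{i,\pm}(c_1\pm y_i>0)\wedge\bigvee_{i,\pm}(\pm w_i-c_2>0)\Big).
\]
Let $\lambda=\sqrt\varepsilon\le1/5$, $c_1=2\lambda^2$, $c_2=\lambda/2$, $y(0)=(\lambda^2,0)$, and $w(0)=(0,\lambda)$. The motion $y(t)=\lambda^2(\cos(t/\lambda),\sin(t/\lambda))$ is admissible. It satisfies $c_1-\|y\|\ge\lambda^2$ and
\[
\|w\|-c_2\ge(1/\sqrt2-1/2)\lambda\ge\lambda^2,
\]
so it has margin $\varepsilon$.

Now let a partition certify some trajectory from this initial state. On the interior of each interval, one fixed inequality $\pm w_i>\lambda/2$ holds. Since $|y_i|<2\lambda^2$ at all times, the interval has length at most $8\lambda$. This proves 1).

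For 2), let $\dot y=u\in[-1,1]$, let $c_1,c_2,c_3$ be constant states, let $\mathcal X_0=[-2,2]^4$, and take
\[
\Sp=\operatorname{F}_{[1,1]}(y>c_3)\wedge\operatorname{G}_{[0,1]}\big((y<c_1)\vee(y>c_2)\big).
\]
The given partition has an interval longer than $4\varepsilon$. Let $\theta$ be its midpoint, and choose $y(0)=0$, $c_1=\theta+\varepsilon$, $c_2=\theta-\varepsilon$, and $c_3=1-\varepsilon$. The input $u=1$ attains margin $\varepsilon$.

Every admissible trajectory that satisfies $\Sp$ obeys $t-\varepsilon<y(t)\le t$ on $[0,1]$. Hence, $y>c_2$ fails at time $\theta-2\varepsilon$, and $y<c_1$ fails at time $\theta+2\varepsilon$. Both times lie in the interior of the chosen interval, so the partition cannot certify the trajectory.
\end{proof}

Taking $\varepsilon=1/(100N^2)$ in the first example shows that $\varepsilon_N$ in Theorem~\ref{ThMain} cannot be replaced by any $o(N^{-2})$ sequence. This remains true if the constant inputs are replaced by polynomials of any degree.

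\section{Conclusion}\label{SecConc}
For linear systems with polytopic input constraints and STL formulas with affine predicates and commensurate time bounds, we obtained a sound MILP whose robustness gap is $O(N^{-2})$ with $N$ sampling intervals per period. The sampling pattern is free within a period and is repeated across periods, which keeps the discrete-time formula fixed. For schemes that certify literals on whole intervals, second order is the best possible worst-case rate, and grids that are fixed in advance achieve only first order.

The bound \eqref{K} is far too large to guide the choice of $N$ in practice, and reducing it remains open. We also do not know whether the logarithmic factor in the size of the MILP is necessary.

\appendix
Let $\sigma_1<\dots<\sigma_S$ with $S\ge2$. Consider a finite sequence of points $P_l=(s_l,y_l)$ with strictly increasing $s_l$, all of whose chords have slopes in $[\sigma_1,\sigma_S]$. A pair $i<j$ is \emph{covering} if, for some $r<S$, the function \eqref{Tent} satisfies $y_l\le\phi(s_l)$ for all $l\in\ii{i}{j}$.

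\begin{lemma}\label{LemPlane}
Suppose that the points are colored with at most $\chi\ge1$ colors and that no covering pair has equal colors. Then there are fewer than $2^{(\chi S)^\chi}$ points.
\end{lemma}
\begin{proof}
We use induction on $\chi$ and write $D=\chi S$. For $i<j$, say that $P_i$ \emph{sees} $P_j$ if all intermediate points lie on or below the chord $P_iP_j$. Such a pair is covering, as is seen by choosing $[\sigma_r,\sigma_{r+1}]$ to contain the slope of the chord.

First, every point can be reached from the first point in at most $D-2$ steps, each going from a point to one that it sees. To prove this, consider the upper convex hull of the points up to the given one. Each of its vertices sees the next, and the slopes of its edges decrease. If it had at least $\chi(S-1)$ edges, then $\chi$ consecutive edges would have slopes in one interval $[\sigma_r,\sigma_{r+1}]$. Two of their $\chi+1$ vertices would have the same color. Between these vertices the hull lies on or below \eqref{Tent}, so they would form a covering pair. The hull therefore has at most $\chi(S-1)-1\le D-2$ edges.

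Second, we bound the number of points seen by a fixed $P_i$. They are the points whose slope from $P_i$ is at least that of every earlier point to the right of $P_i$. Let $P_j$ and $P_{j'}$ be consecutive among them. The points strictly between $P_j$ and $P_{j'}$ lie below the line through $P_i$ and $P_j$, whereas $P_{j'}$ lies on or above it. They consequently lie below the chord $P_jP_{j'}$. As \eqref{Tent} is concave, a covering pair of the subsequence seen by $P_i$ is thus also a covering pair of the whole sequence.

This subsequence avoids the color of $P_i$. It is empty if $\chi=1$, and otherwise the induction hypothesis applies to it. In both cases, it has at most $M=2^{D^{\chi-1}}-1$ points. Combining the two bounds, the total number of points is at most
\[
\sum_{k=0}^{D-2}M^k\le(M+1)^{D-2}<2^{D^\chi}.\qedhere
\]
\end{proof}

The last lemma is due to B\'ar\'any and Grinberg \cite{BG}. We include the standard proof for completeness.

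\begin{lemma}\label{LemBG}
Let $D_1,\dots,D_J\subset\R^d$ consist of vectors of norm at most $M$, and let $0\in\operatorname{conv}D_k$ for all $k$. Then there are $e_k\in D_k$ such that $\|e_1+\dots+e_k\|\le2dM$ for all $k$.
\end{lemma}
\begin{proof}
We may assume that the sets are finite. At stage $k$, we construct probability vectors on $D_1,\dots,D_k$ whose means sum to zero. Start with the vectors from the preceding stage, and append one on $D_k$ with mean zero. Consider all such families whose supports are contained in the current supports. They form a polytope, given by nonnegativity and $k+d$ equations. Pass to a vertex. It has at most $k+d$ nonzero entries, so all but at most $d$ of its $k$ probability vectors are point masses.

After stage $J$, choose $e_k$ in the support of the $k$-th vector. Supports never grow, so a point mass never changes. Hence, $e_1+\dots+e_k$ differs from the zero sum of the means at stage $k$ in at most $d$ terms, and each difference has norm at most $2M$.
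\end{proof}

\end{document}
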